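# Activized Learning: A Short Proof from Monotonicity of Version Spaces

Claude

*Autonomous unpublished manuscript*

## Introduction

One way to build an active learner is to hand a passive learner a large sample in which most labels were inferred rather than requested. Hanneke [2] showed that, for every VC class, a single reduction of this kind (his Meta-Algorithm 1) asymptotically improves on every passive algorithm. We give a short, self-contained proof of this theorem, for the same meta-algorithm. It rests on the fact that adding examples can only shrink a version space.

We work in the model of [2]. The *concept space* $\mathbb C$ is a set of classifiers $\mathcal X\to\{-1,+1\}$ of VC dimension $d<\infty$. A distribution $\mathcal D$ on $\mathcal X$ and a target $h^*\in\mathbb C$ are unknown, and $er(h)=\mathcal D(x:h(x)\ne h^*(x))$. An **active learning algorithm** with budget $n$ sees an i.i.d. sequence $X_1,X_2,\ldots$ from $\mathcal D$, adaptively requests at most $n$ of the labels $h^*(X_i)$, and returns a classifier. A **passive algorithm** maps finite labeled sequences to classifiers. With budget $n$, it is run on $(X_i,h^*(X_i))_{i\le n}$. As usual, all events and functions below are assumed measurable.

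**Definition 1.** *An active or passive algorithm achieves **label complexity** $\Lambda$ if, for all $\mathcal D$, $h^*\in\mathbb C$ and $\epsilon>0$, its output has expected error at most $\epsilon$ for every budget $n\ge\Lambda(\epsilon,h^*,\mathcal D)$.*

We drop the arguments $h^*$ and $\mathcal D$, which stay fixed as $\epsilon\downarrow0$.

**Definition 2.** *A meta-algorithm $\mathcal A_a$ is an **activizer** for $\mathbb C$ if, whenever a passive algorithm $\mathcal A_p$ achieves $\Lambda_p$, the procedure $\mathcal A_a(\mathcal A_p,\cdot)$ is an active learning algorithm achieving some $\Lambda_a$ such that, for all $\mathcal D$ and $h^*\in\mathbb C$:*

- *if $\Lambda_p(\epsilon)=O(\mathrm{polylog}(1/\epsilon))$, then $\Lambda_a(\epsilon)=O(\mathrm{polylog}(1/\epsilon))$;*
- *if $\mathrm{polylog}(1/\epsilon)\ll\Lambda_p(\epsilon)<\infty$, then $\Lambda_a(c\epsilon)=o(\Lambda_p(\epsilon))$ for some finite constant $c$.*

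Balcan, Hanneke and Wortman [1] obtained improvements of this kind with an algorithm that depends on $\mathcal D$. Hanneke removed that dependence. His proof appears in his dissertation [3] and in the journal version [4, Theorem 6 and Appendix B], which is the simplest complete proof I know of. It compares the version space with shrinking balls around $h^*$, and with the limiting family of tuples that these balls shatter. This takes a VC generalization bound to confine the version space to a small ball, an almost-sure argument that the version space still shatters the limiting family, and further lemmas carrying these facts over to the estimators.

Here Lemma 1, whose proof takes a few lines, replaces the balls, their limits and the generalization bound. The estimators share one batch of random tuples, which reduces their analysis to direct applications of standard tail bounds.

The algorithm, the idea of analyzing the first level at which shattering probabilities vanish, and the selection guarantee (Lemma 3, reproved below) are Hanneke's. The independent-blocks argument in Lemma 1 is the standard way to give a waiting time a geometric tail. Hanneke, Karbasi, Moran and Velegkas [5] study the related question of optimal rates for active learning. As I recall it, their extension of the shattering method to partial concept classes already uses limits of the version space's own shattering probabilities. I have not rechecked that argument, and I claim no priority for this viewpoint.

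## The Basic Activizer

For $H\subseteq\mathbb C$, let $H_{(x,y)}=\{h\in H:h(x)=y\}$. We say $H$ *shatters* a tuple $S\in\mathcal X^j$ if it realizes all $2^j$ sign patterns on $S$. In particular, the empty tuple is shattered exactly when $H$ is nonempty. We write $S\cup\{x\}$ for $S$ with $x$ appended. The *version space* of a sample is the set of classifiers in $\mathbb C$ that agree with $h^*$ on it. Define

$$\Phi_j(H)=\mathcal D^j(S:H\text{ shatters }S).$$

The idea is as follows. As labels accumulate, $\Phi_j$ of the version space $V$ decreases toward a deterministic floor. Suppose this floor is positive and has nearly been reached. A further *correct* label can then barely reduce $\Phi_j$, so a label that would reduce it substantially must be wrong. This test fails to determine the label of $x$ only if both labels preserve most of the shattered tuples $S$. But then $V$ shatters $S\cup\{x\}$ for most such $S$, and if the floor of $\Phi_{j+1}$ is zero, this happens for few $x$. The algorithm does not know the right $j$, so it tries $j=k-1$ in round $k$.

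Within round $k$, let $S$ range over $\mathcal X^{k-1}$, let $\hat{\mathbb P}$ denote an estimated probability, and abbreviate

$$s(x)=\hat{\mathbb P}(V\text{ shatters }S\cup\{x\}\mid V\text{ shatters }S),$$

$$a_y(x)=\hat{\mathbb P}(V_{(x,y)}\text{ shatters }S\mid V\text{ shatters }S),$$

$$R=\{x:s(x)\ge1/2\},\qquad b=n/(6\cdot2^k).$$

In this notation, the algorithm of [2] reads as follows.

> **Meta-Algorithm 1** (input: $\mathcal A_p$ and budget $n$)
>
> 0. Request the labels of the first $\lfloor n/3\rfloor$ examples. Let $V$ be their version space.
> 1. For $k=1,\ldots,d+1$:
>    - Compute an estimate $\hat\Delta^{(k)}$ of $\mathcal D(R)$, and take the next $\lfloor b/\hat\Delta^{(k)}\rfloor$ examples.
>    - Request the label of each of these that lies in $R$. Give each remaining $x$ the label $y$ that minimizes $a_{-y}(x)$.
>    - Call the resulting labeled sequence $\mathcal L_k$, and set $h_k=\mathcal A_p(\mathcal L_k)$.
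> 2. Return $\hat h=\mathit{ActiveSelect}(\{h_1,\ldots,h_{d+1}\},\lfloor n/3\rfloor)$.
>
> **Subroutine** $\mathit{ActiveSelect}(\{h_1,\ldots,h_N\},m)$
>
> 0. For each pair $i<j$, request the labels of the next $t=\lfloor m/\binom N2\rfloor$ examples on which $h_i$ and $h_j$ disagree, if they exist. Let $m_{ij}$ and $m_{ji}$ count the mistakes of $h_i$ and $h_j$, respectively, on them.
> 1. Return an $h_i$ with the least score $\max_{j\ne i}m_{ij}$. (If $N=1$, return $h_1$.)

The theorem in [2] leaves the estimators to be chosen. Ours use only unlabeled data. Each round reads three fresh blocks of examples, of fixed lengths.

- **Tuples.** The first block forms $n$ independent tuples $S_1,\ldots,S_n\sim\mathcal D^{k-1}$. In $s$ and $a_y$, we take $\hat{\mathbb P}$ to be their empirical distribution, with $0/0=0$.
- **Calibration.** The second block has $n^3$ examples. Let $\delta$ be $1/n$ plus the fraction of them in $R$, and let $M=\lfloor b/\delta\rfloor\le n^2$.
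- **Pool.** The third block is $Z_1,\ldots,Z_{n^2}$. The round takes its examples from the start of this block and discards the rest. We set $\hat\Delta^{(k)}=\delta$, unless more than $2b$ of $Z_1,\ldots,Z_M$ lie in $R$, in which case we fall back to $\hat\Delta^{(k)}=1$.

Because of the fallback, round $k$ never requests more than $2b=n/(3\cdot2^k)$ labels. Hence the algorithm always respects its budget.

**Theorem 1** (Hanneke)**.** *For every VC class $\mathbb C$, Meta-Algorithm 1 with these estimators is an activizer for $\mathbb C$. More precisely, if $\mathcal A_p$ achieves $\Lambda_p$, then the resulting active algorithm achieves a $\Lambda_a$ such that, for all $\mathcal D$, all $h^*\in\mathbb C$ and every positive integer $K$,*

$$\Lambda_a(3\epsilon)\le\frac{\Lambda_p(\epsilon)}{K}+O\!\left(\log\frac1\epsilon\right),\tag{1}$$

*where the implied constant depends only on $\mathbb C,\mathcal D,h^*$ and $K$.*

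Fix $\mathcal D$, $h^*$ and $K$. We say an event holds *with high probability* (w.h.p.) if it fails with probability at most $Be^{-\gamma n}$, where $B,\gamma>0$ depend only on $\mathbb C,\mathcal D,h^*$ and $K$. By enlarging $B$, we may always assume $n$ is large. Besides Markov's inequality, we use two standard tail bounds [7].

- *Hoeffding:* an average of $t$ i.i.d. $[0,1]$-valued variables deviates from its mean by $u$ or more with probability at most $2e^{-2tu^2}$.
- *Chernoff:* a binomial variable with mean at most $b$ exceeds $2b$ with probability at most $e^{-b/3}$.

Let $W_m$ be the version space of $m$ i.i.d. examples, and define the floors

$$\alpha_j=\sup\{a:\ \Phi_j(W_m)\ge a\text{ almost surely, for every }m\ge1\}.$$

**Lemma 1.** *For every $m\ge1$, $\Phi_j(W_m)\ge\alpha_j$ almost surely. For every fixed $a>\alpha_j$, $\mathbb P(\Phi_j(W_m)\ge a)$ decays exponentially in $m$.*

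*Proof.* The first claim follows from the definition, by taking a sequence of values increasing to $\alpha_j$. If $a>\alpha_j$, the definition provides an $\ell$ with $q=\mathbb P(\Phi_j(W_\ell)\ge a)<1$. Form $\lfloor m/\ell\rfloor$ disjoint blocks of length $\ell$ from the $m$ examples. The version space of each block contains $W_m$. So $\Phi_j(W_m)\ge a$ forces $\Phi_j\ge a$ for each of these independent version spaces, an event of probability $q^{\lfloor m/\ell\rfloor}$. ∎

Version spaces contain $h^*$, so $\alpha_0=1$. No tuple of length $d+1$ is shattered, so $\alpha_{d+1}=0$. We may therefore fix $k\in\{1,\ldots,d+1\}$ with

$$\alpha:=\alpha_{k-1}>0\qquad\text{and}\qquad\alpha_k=0.$$

From here on, all quantities belonging to a round refer to round $k$. Let $\mathcal L^*=(Z_i,h^*(Z_i))_{i\le M}$.

**Lemma 2.** *W.h.p., $M\ge Kn$ and $\mathcal L_k=\mathcal L^*$.*

*Proof.* Let $\eta=1/(36\cdot2^kK)$, which is less than $1/10$. For $i\le n^2$, the set $V^i=V_{(Z_i,h^*(Z_i))}$ is the version space of $\lfloor n/3\rfloor+1$ i.i.d. examples. By Lemma 1, w.h.p.

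$$\Phi_{k-1}(V)\le(1+\eta)\alpha,\qquad\Phi_{k-1}(V^i)\ge\alpha\ \text{ for all }i,\qquad\Phi_k(V)\le\eta\alpha.$$

Condition on $V$ and the pool, which are independent of the tuples. Each of the $n^2+2$ left-hand sides is then the mean of a fixed $[0,1]$-valued function of $S\sim\mathcal D^{k-1}$. For the last one, this function is $g(S)=\mathcal D(x:V\text{ shatters }S\cup\{x\})$. By Hoeffding's inequality and a union bound, the averages over $S_1,\ldots,S_n$ are all within $\eta\alpha$ of these means, except with probability $2(n^2+2)e^{-2n\eta^2\alpha^2}$. Writing $\hat\Phi(H)$ for the fraction of the tuples that $H$ shatters, we have w.h.p.

$$\hat\Phi(V)\le(1+2\eta)\alpha,\qquad\hat\Phi(V^i)\ge(1-\eta)\alpha\ \text{ for all }i,\qquad\frac1n\sum_{j=1}^ng(S_j)\le2\eta\alpha.\tag{2}$$

Since $V\supseteq V^1$, (2) also gives $\hat\Phi(V)\ge(1-\eta)\alpha>0$.

*The inferred labels are correct.* Suppose (2) holds. Let $x=Z_i\notin R$ and $y=h^*(x)$. Then

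$$a_y(x)=\frac{\hat\Phi(V^i)}{\hat\Phi(V)}\ge\frac{1-\eta}{1+2\eta}\ge\frac34.$$

If $V_{(x,+1)}$ and $V_{(x,-1)}$ both shatter $S$, then $V$ shatters $S\cup\{x\}$. Hence $a_y(x)+a_{-y}(x)\le1+s(x)<3/2$. It follows that $a_{-y}(x)<a_y(x)$, so the algorithm assigns the label $y$.

*The sample is large.* Under (2), Markov's inequality gives

$$\mathcal D(R)\le2\int s\,d\mathcal D=\frac{2}{\hat\Phi(V)}\cdot\frac1n\sum_{j=1}^ng(S_j)\le\frac{4\eta}{1-\eta}\le5\eta.$$

Given $R$, Hoeffding's inequality for the calibration block shows that $\mathcal D(R)\le\delta\le\mathcal D(R)+2/n$, except with probability $2e^{-2n}$. So w.h.p. $\mathcal D(R)\le\delta\le6\eta$, and then $M\ge\lfloor b/(6\eta)\rfloor=Kn$.

*The fallback is not used.* Condition on any $R$ and $\delta$ with $\mathcal D(R)\le\delta$. The number of $Z_1,\ldots,Z_M$ in $R$ is binomial with mean at most $M\delta\le b$, so it exceeds $2b$ with probability at most $e^{-b/3}$.

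Thus w.h.p. $M\ge Kn$, and the round labels exactly $Z_1,\ldots,Z_M$, all correctly. ∎

**Lemma 3.** *W.h.p., $er(\hat h)\le2\min_jer(h_j)$.*

*Proof.* Assume $d\ge1$, since otherwise there is only one candidate. Condition on the candidates, and let $h_i$ have the least error. Call $j$ *bad* if $er(h_j)>2er(h_i)$. For $j\ne i$, let $u$ be the probability that $h_j$ errs and $h_i$ does not, and let $v$ be the probability of the reverse. Then $u-v=er(h_j)-er(h_i)$ and $v\le er(h_i)$. So $u\ge v$, and $u>2v$ if $j$ is bad.

If $u+v=0$, then $j$ is not bad and $m_{ij}=0$ almost surely. Otherwise $m_{ij}=t-m_{ji}$ is binomial with $t$ trials and success probability $v/(u+v)$. This probability is at most $1/2$, and it is below $1/3$ if $j$ is bad. As $t$ grows linearly in $n$, Hoeffding's inequality shows that w.h.p. $m_{ij}<0.6t$ for all $j\ne i$ and $m_{ji}>0.6t$ for all bad $j$, with constants depending only on $d$. Every bad candidate then has a larger score than $h_i$ and is not returned. ∎

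*Proof of Theorem 1.* Suppose $Kn\ge\Lambda_p(\epsilon)$. The number $M$ is independent of the pool, so given $M=m$, the sequence $\mathcal L^*$ is a correctly labeled i.i.d. sample of size $m$. Hence

$$\mathbb E\big[er(\mathcal A_p(\mathcal L^*))\,\mathbb 1[M\ge Kn]\big]\le\epsilon.$$

By Lemmas 2 and 3, w.h.p. $M\ge Kn$ and $er(\hat h)\le2er(\mathcal A_p(\mathcal L^*))$. Since error rates are at most $1$,

$$\mathbb E[er(\hat h)]\le2\epsilon+Be^{-\gamma n}.$$

So $\mathbb E[er(\hat h)]\le3\epsilon$ for all $n\ge\max\{\Lambda_p(\epsilon)/K,\ \gamma^{-1}\ln(B/\epsilon)\}$.

Let $\Lambda_a$ be the pointwise least label complexity that the active algorithm achieves. The algorithm does not depend on $K$, so this single function satisfies (1) for every $K$. Taking $K=1$ gives the first requirement of Definition 2. Under the hypothesis of the second, $\log(1/\epsilon)=o(\Lambda_p(\epsilon))$, so (1) gives

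$$\limsup_{\epsilon\downarrow0}\frac{\Lambda_a(3\epsilon)}{\Lambda_p(\epsilon)}\le\frac1K\qquad\text{for every }K.$$

This is the second requirement, with $c=3$. ∎

**Corollary 1** (Hanneke)**.** *Every VC class has an active learning algorithm achieving $\Lambda_a(\epsilon)=o(1/\epsilon)$ for all $\mathcal D$ and all $h^*\in\mathbb C$.*

*Proof.* The one-inclusion graph predictor of [6] has expected error at most $2d/(m+1)$ on $m$ labeled examples, for all $\mathcal D$ and $h^*\in\mathbb C$. Apply (1) with $\Lambda_p(\epsilon)=\lceil2d/\epsilon\rceil$ and $K$ arbitrarily large. ∎

## Open Problems

Lemma 1 gives no control of $\ell$ or $q$, so the proof does not say how the constant in (1) grows with $K$. Quantitative improvements are obtained in [4] through a generalization of the disagreement coefficient, and it would be interesting to recover them by an equally short argument. A second question concerns noisy labels. There, the set of classifiers with nearly minimal empirical error need not shrink when examples are added, so the proof of Lemma 1 breaks down. Is there a monotone substitute that would carry this argument over to that setting?

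## References

[1] Balcan, M.-F., Hanneke, S., and Wortman, J. (2008). The true sample complexity of active learning. In *Proceedings of the 21st Conference on Learning Theory*.

[2] Hanneke, S. Activized learning: Transforming passive to active with improved label complexity. Extended abstract.

[3] Hanneke, S. (2009). *Theoretical Foundations of Active Learning*. Ph.D. thesis, Carnegie Mellon University.

[4] Hanneke, S. (2012). Activized learning: Transforming passive to active with improved label complexity. *Journal of Machine Learning Research*, **13**, 1469–1587. arXiv:1108.1766.

[5] Hanneke, S., Karbasi, A., Moran, S., and Velegkas, G. (2024). Universal rates for active learning. In *Advances in Neural Information Processing Systems 37*.

[6] Haussler, D., Littlestone, N., and Warmuth, M. (1994). Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, **115**(2), 248–292.

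[7] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, **58**(301), 13–30.
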